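# High-dimensional Linear Discriminant Analysis: Sharp Rates for Every Signal Strength and Every Missingness Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimax excess risk of sparse linear discriminant analysis with unknown covariance. For Mahalanobis distance of order $D$, the bounds of Cai and Zhang (2019) leave a factor $e^{o(D^2)}$ undetermined and cover a restricted range of $D$. We remove the gap and the restriction. In their range the exact order is $De^{-D^2/8}s\log(ep/s)/n$, and three further regimes occur outside it.

The result is a special case of a non-asymptotic theorem for incomplete data. For each missingness pattern in which the two classes are comparably observed, the minimax rate is an explicit function of the pairwise observation counts. It is attained by a polynomial-time classifier that uses no knowledge of the sparsity, the signal strength or the spectrum, and that needs no restricted eigenvalue property of the sample covariance matrix.

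## 1 Introduction

The two-class Gaussian model is the basic setting for studying how well a classifier can be learned. A vector $Z$ comes from $N_p(\mu_1,\Sigma)$ or $N_p(\mu_2,\Sigma)$, each with probability one half. Write
$$\theta=(\mu_1,\mu_2,\Sigma),\qquad \delta=\mu_2-\mu_1,\qquad \beta=\Sigma^{-1}\delta,\qquad \Delta^2=\delta^\top\beta .$$
Fisher's rule chooses class 2 when $\beta^\top\{Z-(\mu_1+\mu_2)/2\}\ge0$, and its error $\Phi(-\Delta/2)$ is the smallest possible. Let $\hat C$ be trained on $n_1$ and $n_2$ independent subjects from the two classes, and let $R_\theta(\hat C)$ be its error given the training data. Its excess risk is $\mathcal E_\theta(\hat C)=R_\theta(\hat C)-\Phi(-\Delta/2)$.

When $p$ is much larger than $n=\min(n_1,n_2)$, the plug-in rule fails (Bickel and Levina, 2004). Cai and Liu (2011) and Mai et al. (2012) therefore estimated a sparse $\beta$ directly. Cai and Zhang (2019) developed the minimax theory over
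$$\mathcal G(s,D)=\{\theta:\ \|\beta\|_0\le s,\ \ M^{-1}I\preceq\Sigma\preceq MI,\ \ D\le\Delta\le3D\},$$
where $M>1$ is fixed and $D$ is their $M_{n,p}$. For $D$ bounded below and $D^2s\log p=o(n)$, their Theorem 1 gives the rate $e^{-(1/8+o(1))D^2}s\log p/n$. The prefactors in their proofs are $D^{-1}$ for the lower bound and $D^3$ for the upper bound. Related theories exist for latent factor models (Bing and Wegkamp, 2023) and tensors (Min et al., 2023).

For incomplete data, Cai and Zhang replace $n$ by the smallest number $n^*_{\min}$ of joint observations of two variables within a class. This describes the worst pattern with that minimum, and can be far from the truth for the pattern at hand. The closest finer results concern regression. Wang et al. (2019) studied independently missing covariates. Risebrow and Berrett (2026) obtained matching bounds for homogeneous patterns and for patterns with a bounded number of blocks of variables. Their rates have one term for single counts and one for pair counts, as ours will.

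We treat complete and incomplete data together. Fix a pattern $S$, which specifies the recorded entries of the training data. If entries are missing completely at random, all statements hold conditionally on $S$. The new point $Z$ is fully observed. Let $n^{(c)}_{jk}$ count the subjects of class $c$ on which variables $j$ and $k$ are both recorded, and set
$$m_j=\min\{n^{(1)}_{jj},n^{(2)}_{jj}\},\qquad N_{jk}=\min\{n^{(1)}_{jk}+n^{(2)}_{jk},\ m_j,\ m_k\}.$$
Call $S$ *$L$-balanced* if $n^{(1)}_{jj}+n^{(2)}_{jj}\le Lm_j$ for all $j$. For complete data this is the usual assumption $n_1\asymp n_2$. For a vector $x$ of counts and an integer $r\ge1$, define
$$\Gamma_r(x)=\min_{\tau\ge0}\Big\{r\tau+\sum_j\frac{e^{-\tau x_j}}{x_j}\Big\},\tag{1}$$
with $\Gamma_r(x)=\infty$ if some count is zero. Finally, put
$$A_r=\Gamma_r(m),\qquad B_r=\max_k\Gamma_r(N_{\cdot k}),\qquad \psi=\min\Big\{D,\ \frac{A_s}{D}+DB_s\Big\}.\tag{2}$$

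**Theorem 1.** *Let $2\le s\le p$, $D>0$ and $\alpha\in(0,1)$, and let the sample sizes and the pattern $S$ be arbitrary.*

1. *There is a polynomial-time classifier $\hat C$, not depending on $s,D,M$ or $\alpha$, such that for some $C=C(M,\alpha)$,*
$$\inf_{\theta\in\mathcal G(s,D)}\mathbb P\Big(\mathcal E_\theta(\hat C)\le C\psi\,e^{-D^2/8+CD\psi}\Big)\ge1-\alpha .$$
2. *If $S$ is $L$-balanced, then for some $c=c(M,L)>0$,*
$$\inf_{\hat C}\sup_{\theta\in\mathcal G(s,D)}\mathbb P\Big(\mathcal E_\theta(\hat C)\ge c\psi\,e^{-D^2/8+cD\psi}\Big)\ge\frac14 .$$
*For complete data and $p\ge p_0(\alpha)$, the value $1/4$ can be replaced by $1-\alpha$, with $c$ also depending on $\alpha$.*

For complete data, $A_s=B_s=\eta:=s\log(ep/s)/n$. When $\eta\le1$, the theorem gives the following.

| Signal strength | Order of the minimax excess risk |
|---|---|
| $D^2\le\eta$ | $D$ |
| $\eta\le D^2\le1$ | $\eta/D$ |
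| $1\le D^2\le1/\eta$ | $D\eta\,e^{-D^2/8}$ |
| $D^2\ge1/\eta$ | $D^{-1}\exp\{-(1/8-\Theta(\eta))D^2\}$ |

The third line closes the gap in the theorem of Cai and Zhang. The last shows that, as $D\to\infty$, the Bayes exponent $1/8$ is attainable if and only if $\eta\to0$, however fast $D$ grows. The factor $D+D^{-1}$ in $\psi$ agrees with the classical expansion for the plug-in rule in fixed dimension (Efron, 1975).

We do not identify the constant multiplying $D\psi$ in the exponent. In particular, when $\psi\asymp D\to\infty$, the theorem says only that a fixed fraction of the Bayes exponent must be lost.

For incomplete data, $A_s\le B_s\le s\log(ep/s)/n^*_{\min}$, so the new rate is never worse than the earlier one. It can be smaller by a factor of order $s\log p$.

Section 2 constructs the classifier. Section 3 states the upper and lower bounds, Section 4 evaluates them for two designs, and Section 5 contains the proofs.

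## 2 Methodology

### 2.1 Notation and definitions

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $e_j$ for the coordinate vectors, and $\varphi$ for the standard normal density. The vector $z_J$ agrees with $z$ on $J$ and vanishes elsewhere, and $\|z\|_{2,r}=\max_{|J|\le r}\|z_J\|$. Constants $c,C$ may change from line to line.

From (1), $\Gamma_r(\lambda x)=\Gamma_r(x)/\lambda$, and $\Gamma_r(x)$ can only decrease when an entry of $x$ is increased or deleted. Moreover, $\Gamma_r$ is nondecreasing in $r$ and $\Gamma_r/r$ is nonincreasing. The last two properties pass to $A_r$ and $B_r$, which are therefore subadditive. Set $A_0=B_0=0$ and
$$\Lambda_r(b)^2=A_r+B_r\|b\|^2,\qquad r_0=\max\{r\le p:B_r\le1\}.$$

**Lemma 1.** *Let $0<x_1\le\dots\le x_q$ and $1\le r\le q$. Put $U=\sum_{j\le r}1/x_j$ and $V=\max_{j\ge r}r\log(ej/r)/x_j$. Then*
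$$\max(U,V)\le\Gamma_r(x)\le2U+2V .$$
*If all entries equal $x_1$, then $\Gamma_r(x)=r\log(eq/r)/x_1$.*

In particular, $1/m_j\le A_1$ and $1/N_{jk}\le B_1$.

### 2.2 A data-driven adaptive classifier

The usual analysis of $\ell_1$ methods needs $(\hat\Sigma-\Sigma)b$ to be small for all sparse $b$ at once. This can fail even when $B_s\to0$, as Section 4.2 shows. We use an iteration in which each covariance estimate multiplies only vectors that are independent of it. We call the resulting rule CAT (**C**ount-**A**daptive **T**hresholding).

If $B_1>1$, CAT always chooses class 2. Otherwise let $T=3+\lceil\log^2B_1\rceil$. Assign each subject independently to fold $t\in\{1,\dots,T\}$ with probability $1/(2t^2)$, and discard it with the remaining probability. Let $n^{(c)}_{jk}(t)$ be the counts in fold $t$, and let $d_{jk}(t)=\sum_c(n^{(c)}_{jk}(t)-1)_+$. Retain the set $G$ of variables $k$ for which
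$$d_{jk}(t)\ge\frac{N_{jk}}{8t^2}\quad\text{and}\quad n^{(c)}_{kk}(t)\ge\frac{m_k}{8t^2}\qquad\text{for all }j\le p,\ t\le T,\ c=1,2.\tag{3}$$

All estimates are computed on $G$. The available-case class means in fold $t$ give a difference $\hat\delta_t$ and a midpoint $\hat\mu_t$. To form entry $(j,k)$ of $\hat\Sigma_t$, take the subjects of fold $t$ on which both variables are recorded. Center both variables within each class on these subjects, sum the products, and divide by $d_{jk}(t)$. This is an unbiased variant of the estimator of Cai and A. Zhang (2016).

Let $\beta^\circ,\delta^\circ,\Sigma^\circ$ be the restrictions of $\beta,\delta,\Sigma$ to $G$, and write
$$\xi_t(b)=(\hat\delta_t-\delta^\circ)-(\hat\Sigma_t-\Sigma^\circ)b .$$
The following bound determines the thresholds.

**Lemma 2.** *Suppose $B_1\le1$ and condition on the fold assignment. There is $C_0=C_0(M)$ such that, for fixed $u,b\in\mathbb R^G$:*

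1. $\mathbb E\{u^\top\xi_t(b)\}^2\le C_0t^2\|u\|^2\Lambda_1(b)^2$;
2. $\mathbb E\max_{r\le r_0}\{\|\xi_t(b)\|_{2,r}-C_0t^2\Lambda_r(b)\}_+\le C_0t^2\Lambda_1(b)$.

**Step 1 (Candidate directions).** For each $K\in\{1,\dots,T\}$, start from $b_{T+1}=0$. For $t=T,T-1,\dots,3$, compute
$$z=b_{t+1}+K^{-1}(\hat\delta_t-\hat\Sigma_tb_{t+1}),\qquad b_t=z_J,$$
where $J\subset G$ maximizes $\|z_J\|^2-K^2t^4\Lambda_{|J|}(b_{t+1})^2$ subject to $|J|\le r_0$. Set $b^{(K)}=b_3$.

**Step 2 (Adaptive estimation of $\beta$).** Let $\hat Q(b)=b^\top\hat\Sigma_2b-2b^\top\hat\delta_2$. Choose $\hat K$ to minimize $\hat Q(b^{(K)})+K^3\Lambda_1(b^{(K)})^2$. Let $\hat\beta$ be $b^{(\hat K)}$, extended by zero outside $G$.

**Step 3 (Construction of CAT).** Choose class 2 if $\hat\beta^\top(Z-\hat\mu_1)\ge0$, and class 1 otherwise. Here $\hat\mu_1$ is the midpoint from fold 1.

**Remark 1.** The set $J$ is found by sorting, (1) is a one-dimensional convex problem, and $T=O(\log^2(en))$. The running time is therefore polynomial.

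**Remark 2.** Iterative hard thresholding was analyzed by Blumensath and Davies (2009) and Jain et al. (2014). Stochastic versions appear in Nguyen et al. (2017) and, for partially observed attributes, in Murata and Suzuki (2018). Penalized selection follows Birgé and Massart (2001); see Cavalier and Reiß (2013) for unequal variances. The additions here are the penalty built from (1), Lemma 2, and the deletion rule (3). The deletion rule permits sample splitting even when some counts are much smaller than $\log p$.

## 3 Theoretical properties of CAT

### 3.1 Upper bounds

We begin with the discriminant direction. Write $\omega^2=A_s+D^2B_s$. Probabilities include the random fold assignment.

**Theorem 2.** *There are $c_0,C>0$, depending only on $M$ and $\alpha$, such that if $\omega^2\le c_0D^2$, then*
$$\inf_{\theta\in\mathcal G(s,D)}\mathbb P(\|\hat\beta-\beta\|\le C\omega)\ge1-\alpha .$$

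The classification bound needs no condition on $\omega$.

**Theorem 3.** *For every pattern and every $D>0$, with $C=C(M,\alpha)$,*
$$\inf_{\theta\in\mathcal G(s,D)}\mathbb P\{R_\theta(\hat C_{\rm CAT})\le\Phi(-\Delta/2+C\psi)\}\ge1-\alpha .$$

### 3.2 Minimax lower bounds

**Theorem 4.** *Part 2 of Theorem 1 holds even if the supremum is restricted to $\Delta=D$. The same probability bounds hold for the event $\|\tilde\beta-\beta\|^2\ge cD\psi$, for every estimator $\tilde\beta$.*

We use two families. Put $a=D/2$, and fix a coordinate $k$ and a radius $0<\varrho\le(1-M^{-1})/2$. For $h$ with $h_k=0$, $\|h\|_0\le s-1$ and $\|h\|=\varrho$, define $\theta_h$ by either
$$\mu_2=-\mu_1=a\big(\sqrt{1-\varrho^2}\,e_k+h\big),\qquad\Sigma=I,\tag{4}$$
or
$$\mu_2=-\mu_1=ae_k,\qquad\Sigma=(I-e_kh^\top)(I-he_k^\top).\tag{5}$$
In (5), $\beta=D(e_k+h)$ and $\|\Sigma-I\|\le2\varrho$. In both families, $\theta_h\in\mathcal G(s,D)$, $\Delta=D$, and $\|\beta_h-\beta_{h'}\|=D\|h-h'\|$.

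Cai and Zhang (2019) perturbed the means for classification, and the covariance only for estimating $\beta$. The correct power of $D$ comes from using (5) for classification. The next lemma makes this possible for arbitrary, possibly nonlinear, rules.

**Lemma 3.** *Let $\theta_h,\theta_{h'}$ belong to the same family, and put $g=\|h-h'\|/2$. Every fixed classifier $\tilde C$ satisfies, for an absolute constant $c>0$,*
$$\tfrac12\{\mathcal E_{\theta_h}(\tilde C)+\mathcal E_{\theta_{h'}}(\tilde C)\}\ge c\,ag^2\exp(-a^2/2+a^2g^2/8).$$

## 4 Examples

Assume $n_1\asymp n_2$, and recall that $\eta=s\log(ep/s)/n$.

### 4.1 Uniformly missing entries

Let each entry be recorded independently with probability $\pi$, where $n\pi^2\ge C\log p$. By Chernoff's bound, all counts are within a factor two of their means with probability at least $1-p^{-1}$. For such patterns,
$$\psi\asymp\min\Big\{D,\ \frac{\eta}{\pi D}+\frac{D\eta}{\pi^2}\Big\}.$$
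The effective sample size is thus $n\pi$ when $D^2\le\pi$, and $n\pi^2$ when $D\ge1$. The classification lower bound of Cai and Zhang (2019, Theorem 8) required $D\to\infty$ and $\pi$ bounded away from zero.

### 4.2 Alternative measurements

Suppose the variables form $p/2$ pairs. In each class, $n_0\ge2$ subjects are complete. On every other subject, one member of each pair is recorded, chosen independently and uniformly. If $n\ge C\log p$, then with high probability $N_{jk}\asymp n_0$ for the two members of a pair, and $N_{jk}\asymp n$ otherwise. Hence
$$A_s\asymp\eta,\qquad B_s\asymp\eta+1/n_0 .$$
For fixed $D$, the minimax excess risk is of order $\min(1,\eta+1/n_0)$, whereas the earlier bound is $s\log p/n_0$. When $\eta\to0$, the Bayes risk is attained in the limit as soon as $n_0\to\infty$, however slowly.

If $n_0=o(\log p)$ and $\Sigma=I$, the largest of the $p/2$ independent within-pair sample covariances diverges. The sample covariance matrix then has no restricted eigenvalue property, but CAT remains optimal.

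## 5 Proofs

Theorem 1 follows from Theorems 3 and 4, since for $x\ge0$ and $D\le\Delta\le3D$,
$$\Phi(-\Delta/2+x)-\Phi(-\Delta/2)\le x\varphi(\Delta/2)e^{\Delta x/2}\le xe^{-D^2/8+3Dx/2}.$$

We use three standard facts about a centered Gaussian vector $X$ with covariance $\Xi$ (Boucheron et al., 2013; Rudelson and Vershynin, 2013).

* **(G1)** With probability at least $1-e^{-y}$, $\|X\|^2\le2\operatorname{tr}\Xi+4y\|\Xi\|$.
* **(G2)** With probability at least $1-2e^{-y}$, $|X^\top QX-\mathbb EX^\top QX|\le C\|\Xi\|(\|Q\|_F\sqrt y+\|Q\|y)$. Also $\operatorname{Var}(X^\top QX)\le2\|\Xi\|^2\|Q\|_F^2$.
* **(G3)** For locally Lipschitz $f$, $\operatorname{Var}f(X)\le\|\Xi\|\,\mathbb E\|\nabla f(X)\|^2$.

### 5.1 Proof of Theorem 2

#### 5.1.1 Auxiliary lemmas

*Proof of Lemma 1.* For equal entries, the minimizer in (1) is $\log(q/r)/x_1$, which gives the formula. Keeping only the first $j$ entries and raising them to $x_j$ shows $\Gamma_r\ge V$. Keeping only the first $r$ entries, for which the minimizer is zero, shows $\Gamma_r\ge U$.

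For the upper bound take $\tau=2V/r$. The terms $j\le r$ sum to at most $U$. The others sum to at most $x_r^{-1}\sum_{j>r}(r/j)^2\le r/x_r\le U$. ∎

Write $\chi(y)=\max(y,y^2)$.

**Lemma 4.** *Let $x^{(k)}$ be finitely many vectors with $\Gamma_r(x^{(k)})\le\Gamma\le1$, and let $w_k$ be probability weights. Suppose that nonnegative, possibly dependent, variables $V_j$ satisfy*
$$\mathbb P\Big(V_j>\sum_kw_k\,\chi(y/x^{(k)}_j)\Big)\le2e^{-y}\qquad(y>0).$$
*Then $\mathbb E\max_{|J|\le r}\sum_{j\in J}V_j\le10\Gamma$.*

*Proof.* All counts are at least one, and the minimizer $\tau_k$ in $\Gamma_r(x^{(k)})$ is at most one. Let $Y$ be standard exponential. For $x\ge1$ and $0\le\tau\le1$,
$$\mathbb E\{\chi(Y/x)-\tau\}_+=\int_\tau^1e^{-xv}dv+\int_1^\infty e^{-x\sqrt v}dv\le5e^{-\tau x}/x .$$
Take $\tau=\sum_kw_k\tau_k$. The tail assumption and convexity give
$$\mathbb E(V_j-\tau)_+\le2\sum_kw_k\,\mathbb E\{\chi(Y/x_j^{(k)})-\tau_k\}_+ .$$
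Now use $\sum_{j\in J}V_j\le r\tau+\sum_j(V_j-\tau)_+$. ∎

*Proof of Lemma 2.* Fix $t$, put $\gamma=8t^2$, and drop $t$ from the notation. For $j\in G$, let $X_j$ list the values of variable $j$ in the fold, recorded or not, minus their true class means. The stacked vector $X$ is Gaussian with covariance $\Sigma^\circ\otimes I\preceq MI$. We have
$$\hat\delta_j-\delta_j=a_j^\top X_j,\qquad\hat\Sigma_{jk}=X_j^\top P_{jk}X_k/d_{jk},$$
where $P_{jk}=P_{kj}$ is an orthogonal projection of rank $d_{jk}$. By (3), $\|a_j\|^2\le2\gamma/m_j$ and $d_{jk}\ge N_{jk}/\gamma$.

Now $u^\top\hat\Sigma b=X^\top QX$, where $Q$ has blocks $u_jb_kP_{jk}/d_{jk}$. Thus
$$\|Q\|_F^2=\sum_{j,k}u_j^2b_k^2/d_{jk}\le\gamma B_1\|u\|^2\|b\|^2.$$
Also $\operatorname{Var}(u^\top\hat\delta)\le2M\gamma A_1\|u\|^2$. Part 1 follows from (G2).

For part 2, fix $1\le r\le r_0$ and let $F_r=\|\xi(b)\|_{2,r}$.

*The mean of $F_r$.* For $u=e_j$ we have $\|Q\|^2\le\sum_kb_k^2/d_{jk}^2$. By (G2) and the Gaussian tail bound, each of
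$$\{(\hat\Sigma-\Sigma^\circ)b\}_j^2\le C\gamma^2\sum_kb_k^2\,\chi(y/N_{jk}),\qquad(\hat\delta_j-\delta_j)^2\le C\gamma\,\chi(y/m_j)$$
holds with probability at least $1-2e^{-y}$. Apply Lemma 4 to each, using $w_k=b_k^2/\|b\|^2$ for the first when $b\neq0$. This gives
$$\mathbb EF_r\le C_1\gamma\Lambda_r(b).\tag{6}$$

*The variance of $F_r$.* Define $H_jv=\sum_kv_kP_{jk}X_k/d_{jk}$. The function $F_r$ is the maximum of $u^\top\xi(b)$ over $r$-sparse unit vectors $u$. Wherever it is differentiable, its gradient in $X_j$ is $u_ja_j-u_jH_jb-b_jH_ju$ for a maximizing $u$. Hence
$$\|\nabla F_r\|^2\le3\Big\{2\gamma A_1+\max_j\|H_jb\|^2+\sum_jb_j^2\sup_u\|H_ju\|^2\Big\}.\tag{7}$$
For fixed $v$, the Gaussian vector $H_jv$ has covariance at most $M\sum_kv_k^2P_{jk}/d_{jk}^2$. By (G1), with probability at least $1-e^{-y}$,
$$\|H_jv\|^2\le2M\gamma^2\sum_kv_k^2\big(N_{jk}^{-1}+2yN_{jk}^{-2}\big).\tag{8}$$
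For unit $v$, the right side is at most $2M\gamma^2\{B_1+2\sum_kv_k^2\chi(y/N_{jk})\}$. Apply Lemma 4, with $r=1$, to the positive part of $\|H_jv\|^2/(4M\gamma^2)-B_1/2$. By homogeneity,
$$\mathbb E\max_j\|H_jb\|^2\le C\gamma^2B_1\|b\|^2 .$$

For the last term of (7), fix $j$. Partition $G$ into the sets $G_l=\{k\in G:\nu_l\le N_{jk}<2\nu_l\}$, where $\nu_l=2^l/B_1\ge1$ and $l\ge0$. For nonempty $G_l$ put $r'=\min(r,|G_l|)$. Monotonicity of $\Gamma$ and Lemma 1 give
$$r'\log(e|G_l|/r')\le2\nu_lB_r\le2\nu_l .$$
Take a $1/2$-net of the unit sphere on each $r'$-subset of $G_l$. Together the nets have at most $\binom{|G_l|}{r'}5^{r'}\le e^{6\nu_l}$ points. The supremum of $\|H_ju\|$ over $r$-sparse unit vectors supported in $G_l$ is at most twice the maximum over these points. By (8) and a union bound, its second moment is at most $C\gamma^2/\nu_l$.

Summing over $l$ with Minkowski's inequality yields $\mathbb E\sup_u\|H_ju\|^2\le C\gamma^2B_1$. Now (7) and (G3) give
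$$\operatorname{Var}F_r\le C\gamma^2\Lambda_1(b)^2.\tag{9}$$

*Uniformity in $r$.* Abbreviate $\Lambda_r=\Lambda_r(b)$. For $l\ge0$, let $r(l)$ be the largest $r\le r_0$ with $\Lambda_r<2^{l+1}\Lambda_1$. If $2^l\Lambda_1\le\Lambda_r<2^{l+1}\Lambda_1$, then by (6),
$$F_r-(2C_1+1)\gamma\Lambda_r\le F_{r(l)}-\mathbb EF_{r(l)}-\gamma2^l\Lambda_1 .$$
Since $(x-y)_+\le x^2/(4y)$ for $y>0$, (9) bounds the expected positive part of the right side by $C\gamma2^{-l}\Lambda_1$. Summing over $l$ proves part 2. ∎

The next lemma shows that penalized thresholding is almost nonexpansive.

**Lemma 5.** *Let $P_0=0\le P_1\le\cdots$ with $P_r^2$ subadditive. Let $z=v+d+\xi$, where $\|v\|_0\le s$, and suppose that*
$$\|\xi\|_{2,r}\le\epsilon P_r+W\qquad(r\le r_0)$$
*for some $0<\epsilon\le1/2$ and $W\geq0$. Assume that $r_0\ge s(1+\epsilon^{-2})$, or that $r_0$ is at least the dimension. If $J$ maximizes $\|z_J\|^2-P_{|J|}^2$ over $|J|\le r_0$, then*
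$$\|z_J-v\|\le(1+4\epsilon)\|d\|+4(P_s+W).$$

*Proof.* Let $I$ be the support of $v$, and put $y=\|z_{J\setminus I}\|$. Comparing $J$ with $I$ gives $P_{|J|}\le P_s+y$. Since $y\le\|d\|+\epsilon P_{|J|}+W$, it follows that $y\le2(\|d\|+P_s+W)$.

If $|J\cup I|\le r_0$, comparison with $J\cup I$ gives $\|z_{I\setminus J}\|\le P_s$. Otherwise $|J\setminus I|>s/\epsilon^2$. Since $J$ indexes the largest entries of $|z|$, we then have $\|z_{I\setminus J}\|\le\epsilon y$.

Finally, $z_J-v=(d+\xi)_{J\cup I}-z_{I\setminus J}$, so
$$\|z_J-v\|\le\|d\|+\epsilon P_{|J|}+\epsilon P_s+2W+P_s+\epsilon y\le\|d\|+2\epsilon y+2(P_s+W).$$
Insert the bound on $y$. ∎

#### 5.1.2 Main proof of Theorem 2

Constants here depend only on $M$ and $\alpha$, and $c_0$ is chosen last. We have $\|\beta\|+\|\delta\|\le CD$, $A_1\le D^2$ and $B_1\le B_s\le c_0$. As $c_0\to0$, uniformly, $T\to\infty$ and $T^2\sqrt{B_1}\to0$. Moreover, either $r_0=p$ or $1<B_{r_0+1}\le(r_0+1)B_s/s$. In the second case, $r_0+1>s/c_0$.

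*The deleted variables.* For small $c_0$, we have $N_{jk}\ge1/B_1\ge16T^2$. By Chernoff's bound, the pooled count of $(j,k)$ in fold $t$ is below $N_{jk}/(4t^2)$ with probability at most $e^{-N_{jk}/(16T^2)}$. Otherwise the first condition in (3) holds, because centering costs at most two degrees of freedom. The class counts are handled in the same way, using $m_k=N_{kk}$.

The minimizer $\tau$ in $\Gamma_1(N_{\cdot k})$ satisfies $\tau\le B_1$ and $\sum_je^{-\tau N_{jk}}\le1$. Hence $\sum_je^{-uN_{jk}}\le e^{1-u/B_1}$ for $u\ge B_1$. For small $c_0$, it follows that
$$\mathbb P(k\notin G)\le3T\sum_je^{-N_{jk}/(16T^2)}\le3T\,e^{1-1/(16T^2B_1)}\le B_1 .$$
Thus $\mathbb E\|\beta_{G^c}\|^2\le B_1\|\beta\|^2$. With probability at least $1-\alpha/3$,
$$\|\beta_{G^c}\|\le C\omega\quad\text{and}\quad\|\zeta\|\le M\|\beta_{G^c}\|\le C\omega,\qquad\text{where }\zeta=\delta^\circ-\Sigma^\circ\beta^\circ.\tag{10}$$
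From now on, condition on a fold assignment satisfying (10). The data in different folds are then independent.

*One candidate is accurate.* Fix an integer $K=K_*(M)\ge M$ so large that $\epsilon=C_0/K^2\le1/2$ and
$$(1+4\epsilon)\Big(1-\frac1{KM}\Big)\le1-2\kappa,\qquad\kappa=\frac1{4KM}.$$
For small $c_0$, $K_*\le T$ and the condition on $r_0$ in Lemma 5 holds. With $b=b_{t+1}$, the vector $z$ in Step 1 has the two representations
$$z=\Big\{\Big(I-\frac{\Sigma^\circ}K\Big)b+\frac{\delta^\circ}K\Big\}+\frac{\xi_t(b)}K=\beta^\circ+\Big\{\Big(I-\frac{\Sigma^\circ}K\Big)(b-\beta^\circ)+\frac\zeta K\Big\}+\frac{\xi_t(b)}K .$$
Here $b$ is independent of fold $t$. By Lemma 2, the noise $\xi_t(b)/K$ satisfies the hypothesis of Lemma 5 with $P_r=Kt^2\Lambda_r(b)$ and $\mathbb E(W\mid b)\le C_0t^2\Lambda_1(b)$.

Apply Lemma 5 to the first representation, with $v=0$ and sparsity zero. For small $c_0$,
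$$\mathbb E\|b_t\|\le(1-2\kappa+CT^2\sqrt{B_1})\,\mathbb E\|b_{t+1}\|+Ct^2D\le(1-\kappa)\,\mathbb E\|b_{t+1}\|+Ct^2D .$$
Therefore $\mathbb E\|b_t\|\le CD\sum_{i\ge0}(1-\kappa)^i(t+i)^2\le Ct^2D$, and so $\mathbb E\Lambda_s(b_{t+1})\le Ct^2\omega$.

Apply Lemma 5 to the second representation, with $v=\beta^\circ$:
$$\mathbb E\|b_t-\beta^\circ\|\le(1-\kappa)\,\mathbb E\|b_{t+1}-\beta^\circ\|+Ct^4\omega .$$
For small $c_0$ we have $(1-\kappa)^{T-2}\le\sqrt{B_1}$, so iterating gives $\mathbb E\|b_3-\beta^\circ\|\le C\omega$. Hence, with probability at least $1-\alpha/3$,
$$\|b^{(K_*)}-\beta^\circ\|\le C\omega.\tag{11}$$

*The selected candidate is accurate.* Put $h_K=b^{(K)}-\beta^\circ$ and $\lambda_K=\Lambda_1(b^{(K)})$. Then
$$\hat Q(b^{(K)})-\hat Q(\beta^\circ)=h_K^\top\Sigma^\circ h_K-2h_K^\top\zeta-2h_K^\top\xi_2(b^{(K)}-h_K/2).$$
The candidates are independent of fold 2. Use part 1 of Lemma 2, Chebyshev's inequality and $\sum K^{-2}<\infty$. With probability at least $1-\alpha/3$, for all $K$, the last term is at most $CK\|h_K\|(\lambda_K+\sqrt{B_1}\|h_K\|)$ in absolute value. Since $T\sqrt{B_1}$ is small, it follows that
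$$\big|\hat Q(b^{(K)})-\hat Q(\beta^\circ)-h_K^\top\Sigma^\circ h_K\big|\le\frac{\|h_K\|^2}{2M}+C\omega^2+C_2K^2\lambda_K^2 .$$
Note that $\lambda_K^2\le C\omega^2+2B_1\|h_K\|^2$ and $C_2K^2-K^3\le C_2^3$. Comparing $\hat K$ with $K_*$ and using (11), we get
$$\frac{\|h_{\hat K}\|^2}{2M}\le C\omega^2+C_2^3\lambda_{\hat K}^2\le C\omega^2+CB_1\|h_{\hat K}\|^2 .$$
For small $c_0$ this gives $\|h_{\hat K}\|\le C\omega$. Together with (10), this proves the theorem. ∎

### 5.2 Proof of Theorem 3

Define
$$f_v(x)=\tfrac12\{\varphi(x-v)+\varphi(x+v)\},\qquad F(a,v)=\int_a^\infty f_v=\tfrac12\{\Phi(-a+v)+\Phi(-a-v)\}.$$

**Lemma 6.** *For $a\ge0$ and all $v$, $F(a,v)\le\Phi(-a+av^2/2)$.*

*Proof.* Put $\lambda=e^{-v^2/2}$. The logarithm of $f_v(x)/\{\lambda\varphi(\lambda x)\}$ equals $\log\cosh(vx)-(1-\lambda^2)x^2/2$. This is concave in $x^2$ and vanishes at zero. So $f_v(x)-\lambda\varphi(\lambda x)$ changes sign at most once on $(0,\infty)$, from positive to negative. Its integral over $(0,\infty)$ is zero. Hence $F(a,v)\le\Phi(-\lambda a)$, and $\lambda\ge1-v^2/2$. ∎

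If $\omega^2>c_0D^2$ for a constant $c_0\le1$, then $\psi\ge c_0D$. The theorem then holds because every classifier has error at most $1-\Phi(-\Delta/2)=\Phi(-\Delta/2+\Delta)$.

So assume $\omega^2\le c_0D^2$ with $c_0$ small. Then $\psi=\omega^2/D$. Work on the event of Theorem 2 at level $\alpha/2$, on which $\hat\beta\ne0$. Put
$$\sigma=\|\Sigma^{1/2}\hat\beta\|,\qquad a'=\frac{\hat\beta^\top\delta}{2\sigma},\qquad v=\frac{\hat\beta^\top\{\hat\mu_1-(\mu_1+\mu_2)/2\}}\sigma .$$
The error of CAT is exactly $F(a',v)$. We have $a'=(\Delta/2)\cos\vartheta$, where $\vartheta$ is the angle between $\Sigma^{1/2}\hat\beta$ and $\Sigma^{1/2}\beta$. Since
$$1-\cos\vartheta\le2M\|\hat\beta-\beta\|^2/\Delta^2\le C\omega^2/D^2,$$
we obtain $a'\ge0$ and $a'\ge\Delta/2-C\psi$.

Given the fold assignment and all folds but the first, $v$ is centered Gaussian. By (3), its variance is at most $4M^2A_1$. Outside a further event of probability $\alpha/2$, therefore, $a'v^2\le CDA_1\le CDB_s\le C\psi$. Lemma 6 completes the proof. ∎

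### 5.3 Proofs of the minimax lower bounds

#### 5.3.1 Auxiliary lemmas

*Proof of Lemma 3.* Note that $g\le1/2$.

*Family (4).* Let $\mu,\mu'$ be the two class-2 means. Pair the class-2 error under each parameter with the class-1 error under the other. By the Neyman–Pearson lemma, the average of the two risks is at least
$$\Phi(-\|\mu+\mu'\|/2)=\Phi(-a\sqrt{1-g^2})\ge\Phi(-a+x),\qquad x=ag^2/2 .$$
Then $\Phi(-a+x)-\Phi(-a)\ge(x/2)\varphi(a-x/2)\ge(x/2)\varphi(a)e^{ax/4}$, as required.

*Family (5).* Code the class as $Y=\pm1$. Under $\theta_h$,
$$Z_{-k}\sim N(0,I),\qquad Z_k=aY+\varepsilon-h^\top Z_{-k},$$
where $\varepsilon\sim N(0,1)$, and $Y,\varepsilon,Z_{-k}$ are independent. The average of the two risks is the risk under the equal mixture of $\theta_h$ and $\theta_{h'}$.

Put $v=(h-h')^\top Z_{-k}/2$, which is $N(0,g^2)$. Given $Y$ and $Z_{-k}$, the variable $Z_k+(h+h')^\top Z_{-k}/2$ has density $f_v(\cdot-aY)$ under the mixture. Given $Z_{-k}$, the risk is always at least $\Phi(-a)$, since this holds under each component.

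If $|v|\le\max(1,a)$, then $f_v(x-a)\ge f_v(x+a)$ for $x\ge0$. For $|v|\le1$, this holds because $f_v$ is even and $(\log f_v)'(x)=-x+v\tanh(vx)\le0$ on $x\ge0$. For $|v|\le a$, it follows from $\varphi(x-(a\pm v))\ge\varphi(x+(a\pm v))$.

For such $v$, thresholding at zero is conditionally optimal, with risk $F(a,v)$. Differentiating $F$ in $v$ shows that the average excess risk is at least
$$\varphi(a)\,\mathbb E\Big[\mathbf 1\{|v|\le\max(1,a)\}\int_0^{|v|}e^{-y^2/2}\sinh(ay)\,dy\Big].\tag{12}$$

Let $w=ag$. If $w\le1$, restrict to $g\le|v|\le2g$. This event has constant probability, so (12) is at least $c\varphi(a)ag^2$.

If $w>1$, restrict to $wg\le|v|\le2wg$, and note that $2wg\le a$. This event has probability at least $ce^{-w^2/2}/w$. On it, the integral is at least $e^{-w^2/8}(\cosh(w^2)-1)/a$. So (12) is at least
$$c\varphi(a)\,\frac{e^{3w^2/8}}{aw}\ge c\varphi(a)\,\frac{w^2}{a}\,e^{w^2/8}.$$
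Since $w^2/a=ag^2$, both cases give the claim. ∎

We use the Varshamov–Gilbert bounds in the following form (Massart, 2007, Lemmas 4.7 and 4.10). For $1\le r\le j$, there are at least $\exp\{cr\log(ej/r)\}$ unit $r$-sparse vectors in $\mathbb R^j$ at mutual distances at least $1/2$. One takes normalized binary vectors of weight $r$ if $j\ge4r$, and normalized sign vectors on $r$ coordinates otherwise.

**Lemma 7.** *There is an absolute $\epsilon_0>0$ with the following property. Let $x\in[0,\infty)^q$, $1\le r\le q$, $0<\epsilon\le\epsilon_0$ and $0<\varrho^2\le\epsilon\Gamma_r(x)$. There is a finite set $H$ of $r$-sparse vectors of norm $\varrho$ such that, if*
$$\mathrm{KL}(\mathbb P_h,\mathbb P_{h'})\le\sum_jx_j(h_j-h'_j)^2\qquad(h,h'\in H),\tag{13}$$
*then every $H$-valued estimator satisfies $\max_h\mathbb P_h(\|\hat h-h\|\ge\varrho/2)\ge1/4$. If the $x_j$ are equal and positive, this probability is also at least $1-C\epsilon-C/\log(eq)$.*

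*Proof.* If some $x_j=0$, take $H=\{\pm\varrho e_j\}$. Otherwise order the entries, and let $U,V$ be as in Lemma 1. Let $j$ attain $V$, and put $\ell=r\log(ej/r)$. Then $V=\ell/x_j\le\ell U$. Let $\ell_0\geq1$ be a large absolute constant.

Suppose $V\ge U$ and $\ell\ge\ell_0$. Take the packing above on the first $j$ coordinates, scaled by $\varrho$. All divergences are at most $4x_j\varrho^2\le16\epsilon\ell$. By Fano's inequality, the maximal error probability is at least $1-C\epsilon-C/\ell$, which is at least $1/4$.

For equal entries, $V\ge U$ and $\ell\ge\log(eq)$. The preceding bound therefore proves the last assertion, which is vacuous for large $C$ if $\ell<\ell_0$.

In the remaining cases, $\Gamma_r(x)\le4\ell_0U$. Take $h_i=\pm\varrho(x_iU)^{-1/2}$ for $i\le r$, and $h_i=0$ otherwise. Changing one sign costs divergence at most $16\ell_0\epsilon$. For small $\epsilon_0$, Pinsker's inequality shows that under the uniform prior each sign is estimated wrongly with probability at least $2/5$. Thus $\|\hat h-h\|^2/(4\varrho^2)$ lies in $[0,1]$ and has mean at least $2/5$. It is therefore at least $1/5$ with probability at least $1/4$. ∎

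#### 5.3.2 Proof of Theorem 4

If $x_k$ is a largest entry of $x$, then (1) and $s\le2(s-1)$ give
$$\Gamma_s(x)\le2\Gamma_{s-1}(x_{-k}).\tag{14}$$

In family (4), choose $k$ with $m_k$ largest. The divergence between the laws of the recorded data is
$$\frac{a^2}2\sum_{j\ne k}(n^{(1)}_{jj}+n^{(2)}_{jj})(h_j-h_j')^2 .$$
By balance, (13) holds with $x_j=LD^2m_j$ for $j\ne k$. By (14), $\Gamma_{s-1}(x)\ge cA_s/D^2$.

In family (5), choose $k$ attaining $B_s$. Since $\|h\|=\|h'\|$, the two covariance matrices differ only in the off-diagonal entries of row and column $k$. For Gaussians with equal means and spectra in $[M^{-1},M]$, the divergence is at most $C(M)$ times the squared Frobenius distance between the covariances.

A subject with recorded set $O$ therefore contributes at most $C\,\mathbf 1\{k\in O\}\sum_{j\in O}(h_j-h'_j)^2$. Balance gives $n^{(1)}_{jk}+n^{(2)}_{jk}\le LN_{jk}$, so (13) holds with $x_j=CLN_{jk}$ for $j\neq k$. Since $N_{kk}\ge N_{jk}$, (14) gives $\Gamma_{s-1}(x)\ge cB_s$.

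Use family (4) if $A_s/D^2\ge B_s$, and family (5) otherwise. In either case $\Gamma_{s-1}(x)\ge c\psi/D$. Take $\varrho^2=c_1\psi/D$, with $c_1=c_1(M,L)$ so small that $\varrho\le(1-M^{-1})/2$ and Lemma 7 applies with $r=s-1$ and $q=p-1$.

Given a trained classifier $\hat C$, let $\hat h$ minimize $\mathcal E_{\theta_h}(\hat C)$ over $h\in H$. On the event $\|\hat h-h\|\ge\varrho/2$, Lemma 3 with $g\ge\varrho/4$ yields
$$\mathcal E_{\theta_h}(\hat C)\ge\tfrac12\{\mathcal E_{\theta_h}(\hat C)+\mathcal E_{\theta_{\hat h}}(\hat C)\}\ge c\psi\,e^{-D^2/8+cD\psi}.$$
Given an estimator $\tilde\beta$, let $\hat h$ instead minimize $\|\tilde\beta-\beta_h\|$. On the corresponding event, $\|\tilde\beta-\beta_h\|^2\ge D^2\varrho^2/16=cD\psi$.

By Lemma 7, in each case the event has probability at least $1/4$ for some $h$. For complete data the $x_j$ are equal. The probability is then at least $1-\alpha$ once $c_1$ is small enough and $p\ge p_0(\alpha)$. ∎
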